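\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[pdfborder={0 0 0}]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\mloc}{m_{\mathrm{loc}}}
\newcommand{\mfix}{m_{\mathrm{fix}}}
\numberwithin{equation}{section}

\title{A Lipschitz constraint forces shallow ReLU networks\\ to be polynomially wider}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
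One layer ReLU networks of width $O(\eps^{-d})$ approximate every $L$-Lipschitz
function of $d\ge2$ variables on a bounded domain with uniform error $\eps$. We
prove that, if the network must itself be $L$-Lipschitz, the required width lies
between $\eps^{-d-2/3}$ and $\eps^{-d-1}$, up to logarithms. The networks in the
upper bound also respect the local Lipschitz constants of the target, and for
this stronger task the exponent $d+1$ is exact. For smooth activation functions,
width $O(\eps^{-d})$ remains sufficient.
\end{abstract}

\section{Introduction and main result}

Throughout, $d\ge 2$, $L>0$, the set $K\subset\R^d$ is bounded with nonempty
interior, and $\|\cdot\|$ is an arbitrary norm on $\R^d$ with open balls
$B(x,r)$. We write $\lip(f,A)$ for the Lipschitz constant of $f$ on a set $A$
with respect to this norm, $\|f\|_{\infty,A}=\sup_A|f|$, and
$\Lip_{L,K}=\{f:\lip(f,K)\le L\}$. Given an activation function $\varphi$, the
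class $N^m$ of one layer networks of width $m$ consists of the functions
\[
g(x)=b+\sum_{i=1}^m a_i\,\varphi(w_i\cdot x+c_i),
\qquad a_i,b,c_i\in\R,\quad w_i\in\R^d .
\]
The size of the parameters is not restricted.

For an accuracy $\eps>0$ and a tolerance $\delta\in[0,1]$, let $m(\eps,\delta)$
be the least $m$ such that every $f\in\Lip_{L,K}$ admits a network $g\in N^m$
with
\begin{equation}\label{eq:global}
\|f-g\|_{\infty,K}\le\eps\qquad\text{and}\qquad \lip(g,K)\le(1+\delta)L .
\end{equation}
The main case is the exact constraint $\delta=0$. We also consider two variants,
both at least as large as $m(\eps,\delta)$. For $\mloc(\eps,\delta)$, we require
in addition that $g$ is nowhere much steeper than $f$ is nearby:
\begin{equation}\label{eq:local}
\lip\big(g,B(x,r)\big)\le\lip\big(f,B(x,2r)\big)+\delta L+\frac{\eps}{r}
\qquad\text{whenever }B(x,2r)\subset K .
\end{equation}
For $\mfix(\eps,\delta)$, we require only \eqref{eq:global}, but the inner
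parameters $w_i,c_i$ may not depend on $f$.

Eckstein \cite{eckstein} proved that $m(\eps,0)$ is finite for the ReLU and for
non-polynomial $\varphi\in C^1$, without a bound on its size. If the constraint
on $g$ is dropped, width $O(\eps^{-d})$ suffices both for smooth activation
functions \cite{mhaskar} and for the ReLU (see \cite{bach,yangzhou,siegel,msx}),
and for the ReLU this is optimal up to a logarithm (see, e.g., \cite{msx}). With
several hidden layers and the $\ell^1$-norm, Hong and Kratsios \cite{hong} keep
the exact Lipschitz constant using $O(\eps^{-d})$ parameters. Deep networks
whose Lipschitz constant is certified by their architecture are treated in,
e.g., \cite{anil,goujon,murari}. These results suggest that the constraint costs
nothing. For one layer ReLU networks, we show that it changes the exponent.

\begin{theorem}\label{thm:main}
There are $c,C,\eps_0>0$, depending only on $d$, $L$, $K$ and the norm, such
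that the following holds for all $\eps\in(0,\eps_0]$ and $\delta\in[0,1]$, where
$\ell:=\log(1/\eps)$.
\begin{itemize}
\item[(a)] If, on some open interval, $\varphi$ is $C^\infty$ and not a
polynomial, then
\[
m(\eps,\delta)\le\mloc(\eps,\delta)\le C\eps^{-d}.
\]
\item[(b)] If $\varphi$ is the ReLU, then
\[
c\,\ell^{-5d}\frac{\eps^{-d}}{(\eps+\delta)^{2/3}}
\;\le\; m(\eps,\delta)\;\le\;\mloc(\eps,\delta)
\;\le\; C\,\ell^{1/2}\frac{\eps^{-d}}{\eps+\delta}.
\]
\item[(c)] If $\varphi$ is the ReLU, then
\[
\min\{\mloc(\eps,\delta),\,\mfix(\eps,\delta)\}
\;\ge\; c\,\ell^{-5d}\frac{\eps^{-d}}{\eps+\delta}.
\]
\end{itemize}
\end{theorem}

For the ReLU, the width in the theorem of \cite{eckstein} therefore satisfies
\[
\eps^{-d-2/3+o(1)}\le m(\eps,0)\le\mloc(\eps,0)=\eps^{-d-1+o(1)} .
\]
The order of $\mloc(\eps,\delta)$ is determined up to logarithms for every
$\delta$. We do not close the gap between $d+2/3$ and $d+1$ for $m(\eps,0)$
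itself. By (c), a construction with an exponent below $d+1$ would have to
violate \eqref{eq:local} and to adapt its hidden layer to the target. The
assumption $d\ge2$ is needed, since linear interpolation gives
$m(\eps,0)=O(1/\eps)$ on the line.

We know of no earlier lower bound for $m(\eps,0)$ beyond the unconstrained one.
The best upper bound we can extract from the literature comes from mollifying
$f$ and combining the embedding of \cite{msx} with Siegel's approximation of
gradients \cite{siegel}. This gives width $O(\eps^{-d})$ for fixed $\delta>0$,
and the exponent $d+2d/(d+1)>d+1$ for $\delta=0$.

The upper bounds rest on Petrushev's decomposition of polynomials into ridge
functions \cite{petrushev}. Part (a) then follows by the method of Mhaskar
\cite{mhaskar} and is included for contrast. For the ReLU, we round the slopes
of the ridge functions by independent dithered quantizers \cite{gray}. The lower
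bounds use the link between ReLU networks and the Radon transform (see, e.g.,
\cite{ongie}), a contraction argument in the spirit of the uncertainty principle
of Donoho and Stark \cite{donoho}, and a variant of Maurey's empirical method
\cite{pisier}.

\section{Proof of Theorem \ref{thm:main}}

The upper bounds are proved in Subsection \ref{sec:first}. For the lower bounds,
we use targets that oscillate on a cylinder $Q$ and are affine on a distant
cylinder $Q_*$. Kinks that a network needs on $Q$ lie on hyperplanes that also
cross $Q_*$. In Subsection \ref{sec:second} we show that they cannot cancel
there unless they are numerous, which gives the bound for $\mloc$. Subsection
\ref{sec:third} treats $m$ and $\mfix$.

\subsection{Scaling and simplifications}

Replacing the norm by $L\|\cdot\|$, we take $L=1$. Conditions \eqref{eq:global}
and \eqref{eq:local} are preserved by affine changes of coordinates if the norm
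is transported along. They are also preserved if $K,f,g,\eps$ are replaced by
$\lambda K,\lambda f(\cdot/\lambda),\lambda g(\cdot/\lambda),\lambda\eps$. At the
cost of constants, we may thus assume that $K$ lies in a prescribed ball for the
upper bounds, and contains a prescribed ball for the lower bounds. A function
that is $1$-Lipschitz on a set $A$ is extended to a $1$-Lipschitz function on
$\R^d$ by McShane's formula $\inf_{y\in A}(f(y)+\|x-y\|)$.

We write $|\cdot|$ for the Euclidean norm and for cardinality, and
$\B_r=\{x:|x|<r\}$. Constants $c,C>0$ may change from line to line and depend
only on the data named in the theorem. Numbered constants stay fixed. The
accuracy $\eps$ is always assumed to be sufficiently small.

\subsection{Proof of Theorem \ref{thm:main}: first part}\label{sec:first}

Let $K\subset\B_{1/2}$, $f\in\Lip_{1,K}$ and $n\ge2$. After subtracting a
constant, $|f|\le C$ on $K$. Fix a period $\Pi$ so large that the translates of
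$K$ by $\Pi\Z^d$ have mutual distances at least the diameter of $K$. We copy $f$
to these translates and apply McShane's formula. This makes $f$ periodic,
bounded by $C$ and $1$-Lipschitz on $\R^d$.

Let $X$ have independent coordinates whose density on $[-\Pi/2,\Pi/2]$ is the
Jackson kernel of degree at most $n$, so that $\E\|X\|\le C/n$. The
trigonometric polynomial $f_n(x):=\E f(x+X)$ is $1$-Lipschitz. Since
$\mathbb P(\|X\|\ge r)\le C/(nr)$, it satisfies
\begin{equation}\label{eq:jackson}
|f-f_n|\le \frac Cn,\qquad
\lip\big(f_n,B(x,r)\big)\le\lip\big(f,B(x,2r)\big)+\frac{C}{nr}.
\end{equation}
It has at most $(2n+1)^d$ terms, with bounded coefficients and frequencies of
size at most $Cn$. Hence its Taylor polynomial $F$ of a suitable degree
$n'\le Cn$ satisfies $|F-f_n|+|\nabla F-\nabla f_n|\le C/n$ on $\B_1$. By Lemma
\ref{lem:ridge} in the appendix,
\[
F(x)=\sum_{j=1}^Jp_j(\omega_j\cdot x),\qquad J\le Cn^{d-1},\qquad
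\sum_{j=1}^JV_j\le Cn^{(d+1)/2},
\]
where $|\omega_j|=1$, $\deg p_j\le n'$ and $V_j:=\int_{-1/2}^{1/2}|p_j''|$.

Given $\beta\in[1/n,1]$, we will construct a network $g$ with
\begin{equation}\label{eq:goal}
\|g-F\|_{\infty,\B_{1/2}}\le C/n,\qquad \lip(g-F,\B_{1/2})\le C\beta ,
\end{equation}
of width $Cn^d$ in case (a) and of width $Cn^d\beta^{-1}\sqrt{\log n}$ for the
ReLU. This implies the upper bounds. Indeed, take $n=\lceil 1/(c\eps)\rceil$ and
$\beta=\max\{1/n,c\delta\}$ with $c$ small. Then
$\lip(g,K)\le(1+C/n)(1+\delta)$, so $g/(1+C/n)$ satisfies \eqref{eq:global}. It
satisfies \eqref{eq:local} by \eqref{eq:jackson} and \eqref{eq:goal}, because the
radii in \eqref{eq:local} are bounded.

\paragraph{Smooth activation functions.}
There is an interval on which $\varphi$ is smooth and $\varphi^{(n')}$ has no
zero. By Rolle's theorem, the lower derivatives have finitely many zeros there.
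Pick $s_0$ in its interior with $\varphi^{(i)}(s_0)\ne0$ for $0\le i\le n'$. For
small $\tau>0$, a Vandermonde system yields coefficients
$\alpha_i=O(\tau^{-n'})$ such that the Taylor polynomial of order $n'$ at $0$ of
$s\mapsto\sum_{i=0}^{n'}\alpha_i\varphi(s_0+i\tau s)$ is $p_j$. The remainder and
its derivative are $O(\tau)$ on $[-1,1]$. Taking $\tau$ small and summing over
$j$ gives \eqref{eq:goal} with width $J(n'+1)\le Cn^d$.

\paragraph{The ReLU.}
Split $[-\frac12,\frac12]$ into at most $1+nJV_j$ intervals on each of which
$\int|p_j''|\le1/(nJ)$. Let $r_j$ be the step function that agrees with $p_j'$ at
their left endpoints. Then $|r_j-p_j'|\le1/(nJ)$, and the total variation of
$r_j$ is at most $V_j$. Let $U_1,\dots,U_J$ be independent and uniform on
$[0,1]$, and set
\[
a:=\frac{\beta}{\sqrt{J\log n}},\qquad
\tilde r_j:=a\Big\lfloor\frac{r_j}{a}+U_j\Big\rfloor .
\]
For real $u,v$ we have $\E\lfloor u+U_j\rfloor=u$ and thus, by monotonicity,
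$\E|\lfloor u+U_j\rfloor-\lfloor v+U_j\rfloor|=|u-v|$. So $\E\tilde r_j=r_j$, and
the expected number of jumps of $\tilde r_j$ is at most $V_j/a$.

Next divide $[-\frac12,\frac12]$ into $n$ blocks of equal length. Let $e_j$ be
$\tilde r_j-r_j$ minus its average on each block, and let
$E_j(s):=\int_{-1/2}^se_j$. For each $s$, the variables $e_j(s)$ and $nE_j(s)$
are centered and bounded by $2a$. Define
\[
q_j(s):=p_j(-\tfrac12)+\int_{-1/2}^s(r_j+e_j),\qquad
g(x):=\sum_{j=1}^Jq_j(\omega_j\cdot x).
\]
The step function $r_j+e_j$ jumps only where $\tilde r_j$ does or where a block
ends. On $\B_{1/2}$, the function $g$ is therefore a ReLU network whose expected
width is at most
\[
\sum_{j=1}^J\Big(n+\frac{V_j}{a}\Big)\le Cn^d\beta^{-1}\sqrt{\log n}.
\]

For fixed $x\in\B_{1/2}$ and $\lambda>0$, Hoeffding's inequality shows that each
of the sums
\[
\sum_j e_j(\omega_j\cdot x)\,\omega_j\qquad\text{and}\qquad
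n\sum_jE_j(\omega_j\cdot x)
\]
exceeds $\lambda\beta$ in modulus with probability at most $Cn^{-c\lambda^2}$.
The first sum is constant on the cells of a deterministic arrangement of at most
$n^C$ hyperplanes, which has at most $n^C$ cells. The second is
$n^C$-Lipschitz, so it is controlled up to $\beta$ by its values on a net of
$n^C$ points. For a large constant $\lambda$, a union bound shows that, with
probability at least $3/4$, both sums are at most $C\beta$ almost everywhere on
$\B_{1/2}$. Together with $\sum_j|r_j-p_j'|\le1/n$, this gives \eqref{eq:goal}.
By Markov's inequality, one such realization has at most twice the expected
width. The upper bounds are proved.

\subsection{Proof of Theorem \ref{thm:main}: second part}\label{sec:second}

From now on $\varphi$ is the ReLU. By the Hahn--Banach theorem, there are linear
coordinates $x=(s,t)\in\R\times\R^{d-1}$ with $\|(1,0)\|=1$ and
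$|s|\le\|(s,t)\|$. Set
\[
Q:=[-2,2]\times\{|t|\le1\},\qquad Q_*:=Q+x_*,
\]
where we first fix $r_*\ge2$ with $Q\subset B(0,r_*)$ and then $x_*=(0,t_*)$ with
$\|x_*\|=5r_*$. We assume that $K$ contains $D:=B(0,8r_*)$. With a large constant
$C_1$ to be chosen below, put
\[
h:=C_1\eps,\qquad \eta:=\eps+\delta,\qquad H:=h^{-(d+1)/2},\qquad A:=2d+3 .
\]
The symbol $O(h^\infty)$ denotes a quantity bounded by $C_\nu h^\nu$ for every
$\nu$.

\paragraph{Hyperplanes and test functions.}
A point $y=(b,\omega)\in\R\times\R^{d-1}$ represents the hyperplane
$\{s=\pi_ty\}$, where $\pi_ty:=b+\omega\cdot t$. We call $\omega$ its slope. The
Radon transform of a function $\psi(s,t)$ is
$\Rad\psi(y):=\int\psi(\pi_ty,t)\,dt$. If $\Gamma\in C_c^\infty(\R^d)$ vanishes
near $\{\zeta_1=0\}$, the substitution $\zeta=(r,rt)$ shows that
\begin{equation}\label{eq:inversion}
\psi(s,t):=\int_\R\Gamma(r,rt)|r|^{d-1}e^{\ii rs}\,dr
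\qquad\text{satisfies}\qquad
\Rad\psi(y)=\int_{\R^d}\Gamma(\zeta)e^{\ii\zeta\cdot y}\,d\zeta .
\end{equation}
For two such pairs $(\Gamma,\psi)$, $(\tilde\Gamma,\tilde\psi)$ and $j\ge0$,
Plancherel's theorem in $s$ gives
\begin{equation}\label{eq:parseval}
\int\partial_s^j\psi\;\overline{\partial_s^j\tilde\psi}\;ds\,dt
=2\pi\int|\zeta_1|^{d-1+2j}\,\Gamma(\zeta)\overline{\tilde\Gamma(\zeta)}\,d\zeta .
\end{equation}

Fix a smooth, even function $\gamma\ge0$, supported in
$\{(\zeta_1,\zeta'):1\le|\zeta_1|\le2,\ |\zeta'|\le1\}$, such that
$\gamma(\frac32,0)>0$ and
\begin{equation}\label{eq:decay}
\Phi(y):=\int\gamma(\zeta)e^{\ii\zeta\cdot y}d\zeta
\qquad\text{satisfies}\qquad|\Phi(y)|\le Ce^{-c|y|^{1/2}} .
\end{equation}
A symmetrized tensor product of shifted and rescaled copies of the standard bump
$\exp(-1/(1-u^2))$ has these properties. Let $\phi$ be the function that
\eqref{eq:inversion} associates with $\gamma$. It is real, vanishes for $|t|>1$,
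and decays rapidly in $s$ together with its derivatives. For $z$ in the grid
\[
Z:=\big\{z\in h\Z^d:|z|\le(2|t_*|+4)^{-1}\big\}
\]
define
\[
\phi_z(s,t):=\phi\Big(\frac{s-\pi_tz}{h},t\Big),\qquad
\Phi_z(y):=\Rad\phi_z(y)=\Phi\Big(\frac{y-z}{h}\Big),\qquad
T_zv:=\int_Qv\,\partial_s^2\phi_z .
\]
We have $ch^{-d}\le|Z|\le Ch^{-d}$, and $|\pi_tz|\le\frac12$ whenever $z\in Z$
and $|t|\le|t_*|+1$. Since $\gamma$ is supported in $[-\pi,\pi]^d$, identity
\eqref{eq:parseval} and Parseval's identity for Fourier series give
\[
\Big\|\sum_z\alpha_z\partial_s^2\phi_z\Big\|_{L^2}^2
=2\pi h^{2d}\int|\zeta_1|^{d+3}\gamma(h\zeta)^2
\Big|\sum_z\alpha_ze^{-\ii\zeta\cdot z}\Big|^2d\zeta\le Ch^{-3}\sum_z\alpha_z^2
\]
for all real $\alpha_z$. Choosing signs and applying Cauchy--Schwarz, we obtain
\begin{equation}\label{eq:bessel}
\sum_{z\in Z'}|T_zv|\le C|Z'|^{1/2}h^{-3/2}\|v\|_{L^2(Q)}
\qquad\text{for all }Z'\subset Z .
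\end{equation}

On a few given hyperplanes, the integrals of $\phi_z$ can be imitated by a
function that lives near $Q_*$. Precisely, let $z\in Z$ and $P\subset\R^d$ with
$1\le|P|\le k\le1/h$. Lemma \ref{lem:test} provides a real function
$\psi=\psi_{z,P}$ of the form \eqref{eq:inversion}, vanishing for $|t-t_*|>1$,
such that
\begin{gather}
|\Rad\psi|\le C|\Phi_z|,\qquad
|\Rad\psi(y)-\Phi_z(y)|\le Ch^{A-2}\quad\text{if }\dist(y,P)\le dh^A,
\label{eq:P1}\\
|\partial_s\psi(s,t)|\le C_\nu\,\frac{k\ell}{h}
\Big(1+\frac{|s-\pi_tz|}{h}\Big)^{-\nu}\qquad\text{for every }\nu,
\label{eq:P2}\\
\int\partial_s\psi_{z,P}\,\partial_s\psi_{z',P'}=O(h^\infty)
\quad\text{if the slopes of $z$ and $z'$ differ by at least }\ell^3h .
\label{eq:P3}
\end{gather}
Distances between hyperplanes are Euclidean distances between the points $y$.

\paragraph{The targets.}
Lemma \ref{lem:bumps} provides a finite set $G$ and $1$-Lipschitz functions
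$F_\sigma$, $\sigma\in\{-1,1\}^G$, with $|F_\sigma|\le h$ and the following
property. Call a pair $(\sigma,\sigma')$ \emph{separated} if
\begin{equation}\label{eq:sep}
\sum_{z\in Z}|T_z(F_\sigma-F_{\sigma'})|\ge c_1H .
\end{equation}
Then the proportion of pairs that are not separated is at most
$C\exp(-c_1h^{-d})$. Here $c_1>0$ does not depend on $C_1$.

Let $f_\sigma:=F_\sigma$ on $Q$. When bounding $\mloc$, we put $f_\sigma:=0$ on
$B(x_*,2r_*)$. When bounding $m$ or $\mfix$, we put $f_\sigma(s,t):=s$ on $Q_*$.
In both cases the two pieces are at distance at least $4$, so $f_\sigma$ extends
to an element of $\Lip_{1,K}$. Write $m$ for the width to be bounded, choose
networks $g_\sigma\in N^m$ for the targets $f_\sigma$ as in its definition, and
set
\begin{equation}\label{eq:k}
k:=C_2\,m\,(\ell^3h)^d
\end{equation}
with another large constant $C_2$. If $k>1/h$, then $m\ge c\ell^{-3d}\eps^{-d-1}$
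and we are done. So we assume $k\le1/h$, and in particular $m\le h^{-d-1}$.

\paragraph{Transfer from $Q$ to $Q_*$.}
Fix a separated pair and let $g:=g_\sigma-g_{\sigma'}$. Let $Y$ be the set of
kink hyperplanes of those neurons of $g_\sigma$ and $g_{\sigma'}$ whose inner
weight has a nonzero $s$-component. Then $|Y|\le2m$, and on $D$ we can write
\[
g(s,t)=\alpha s+q(t)+\sum_{y\in Y}a_y\,(s-\pi_ty)_+ ,
\]
with $a_y=0$ if the hyperplane $y$ misses $D$. Otherwise $a_y$ is the jump of
$\partial_sg$ at a generic point of this hyperplane in $D$. As
$|\partial_sg|\le4$ on $D$, it follows that $|a_y|\le8$. For smooth $\psi$
supported in $Q$ or in $Q_*$, integration by parts in $s$ gives
\begin{equation}\label{eq:parts}
\sum_{y\in Y}a_y\Rad\psi(y)=\int g\,\partial_s^2\psi
=-\int\partial_sg\,\partial_s\psi .
\end{equation}
We will apply this to $\phi_z$ and $\psi_{z,P}$, multiplied by a fixed cutoff in
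$s$ that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. The cutoff only
causes errors $O(h^\infty)$. Indeed, $|g|\le C$ on $Q$, and on $\{|s|\ge1\}$ the
functions $\phi_z,\partial_s\phi_z,\partial_s^2\phi_z$ are $O(h^\infty)$, as are
$\psi_{z,P}$ and $\partial_s\psi_{z,P}$ by \eqref{eq:P2}.

Let $Y_z:=\{y\in Y:|y-z|\le\ell^3h\}$, and call $z\in Z$ \emph{crowded} if
$|Y_z|>k$. Each $y$ belongs to at most $C\ell^{3d}$ of the sets $Y_z$. Hence at
most $Cm\ell^{3d}/k=Ch^{-d}/C_2$ points are crowded, and by \eqref{eq:bessel}
they contribute at most $CC_2^{-1/2}H$ to the sum in \eqref{eq:sep}. Again by
\eqref{eq:bessel}, replacing $F_\sigma-F_{\sigma'}$ by $g$ changes the remaining
sum by at most $CH\eps/h=CH/C_1$. We now fix $C_1$ and $C_2$ so large that
\begin{equation}\label{eq:light}
\sum_{z\text{ not crowded}}|T_zg|\ge\tfrac34c_1H .
\end{equation}

If $z$ is crowded or $Y_z$ is empty, set $\psi_z:=0$. Otherwise, round the points
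of $Y_z$ to the grid $h^A\Z^d$, call the resulting set $P_z$, and set
$\psi_z:=\psi_{z,P_z}$. Let $\xi_z:=\partial_s\psi_z$. Suppose that $z$ is not
crowded. Then $|\Phi_z-\Rad\psi_z|\le Ch^{A-2}$ on $Y_z$ by \eqref{eq:P1}. On
$Y\setminus Y_z$, both functions are $O(\exp(-c\ell^{3/2}))=O(h^\infty)$ by
\eqref{eq:decay}. Since $mh^{A-2}\le h^d$, two applications of \eqref{eq:parts}
yield
\[
T_zg=\sum_{y\in Y}a_y\Phi_z(y)+O(h^\infty)
=\sum_{y\in Y}a_y\Rad\psi_z(y)+O(h^d)
=-\int_{Q_*}\partial_sg\;\xi_z+O(h^d).
\]
The errors sum to $O(1)$ over $z$, while $H\to\infty$. By \eqref{eq:light}, every
separated pair therefore satisfies
\begin{equation}\label{eq:key}
\sum_{z\in Z}\Big|\int_{Q_*}(\partial_sg_\sigma-\partial_sg_{\sigma'})\,\xi_z\Big|
\ge\tfrac12c_1H .
\end{equation}
The functions $\xi_z$ depend on the pair only through $Y$. Separated pairs exist,
so \eqref{eq:key} also shows $k\ge1$, because otherwise all $\xi_z$ would vanish.

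\paragraph{The bound for $\mloc$.}
Condition \eqref{eq:local} for the ball $B(x_*,r_*)$ gives
$|\partial_sg_\sigma|\le\eta$ on $Q_*$ for all $\sigma$. For a separated pair and
suitable signs, the left side of \eqref{eq:key} is thus at most
$C\eta\|\sum_z\pm\xi_z\|_{L^2}$. Let $\Xi_\omega$ be the part of this sum in which
$z$ has slope $\omega$. By \eqref{eq:P2}, we have
$|\Xi_\omega|\le Ck\ell h^{-1}(1+|s|)^{-1}$, and hence
$\|\Xi_\omega\|_{L^2}\le Ck\ell/h$. There are at most $Ch^{1-d}$ slopes, and each
is within $\ell^3h$ of at most $C\ell^{3(d-1)}$ of them. So \eqref{eq:P3} gives
\[
\Big\|\sum_\omega\Xi_\omega\Big\|_{L^2}^2
\le Ch^{1-d}\ell^{3(d-1)}\Big(\frac{k\ell}{h}\Big)^2\le C\big(k\ell^{2d}H\big)^2 .
\]
We conclude that $k\ge c\,\eta^{-1}\ell^{-2d}$. By \eqref{eq:k}, this is the
bound for $\mloc$ in (c).

\subsection{Proof of Theorem \ref{thm:main}: third part}\label{sec:third}

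It remains to bound $m$ and $\mfix$, so now $f_\sigma(s,t)=s$ on $Q_*$. Using
right derivatives, define $u_\sigma:=1+\delta-\partial_sg_\sigma$ on $Q_*$. The
Lipschitz constraint makes $u_\sigma$ nonnegative, and the accuracy gives
$\int_{-2}^2u_\sigma(s,t)\,ds\le4\delta+2\eps$. Hence
\begin{equation}\label{eq:u}
0\le u_\sigma\le4,\qquad\int_{Q_*}u_\sigma\le C\eta .
\end{equation}
We use this to summarize $u_\sigma$ in so few bits that some separated pair has a
common summary. The summary will determine all integrals that can occur in
\eqref{eq:key} with small error.

Let $\mathcal D_z$ be the set of functions $\xi_z$ that arise from separated
pairs. Each nonzero one is determined by at most $k$ points of $h^A\Z^d$ within
distance $1$ of $z$. If the inner parameters are fixed, then $Y$ is the same for
all pairs and $\mathcal D_z$ is a singleton. Therefore
\[
\log(2|\mathcal D_z|)\le\Lambda,\qquad\text{where}\quad
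\Lambda:=Ck\ell\ \text{ in general and }\ \Lambda:=1\ \text{ for }\mfix .
\]

Let $M:=\lceil c_2h^{-d}/(\eta\ell)\rceil$ with a small constant $c_2$, and let
$(X_i,U_i)$, $1\le i\le M$, be independent and uniform on $Q_*\times[0,4]$. The
same sample is used for every $\sigma$. The summary and its error are
\[
I_\sigma:=\{i:U_i<u_\sigma(X_i)\},\qquad
\Delta_\sigma:=\sum_{z\in Z}\max_{\xi\in\mathcal D_z}
\Big|\frac{4\vol(Q_*)}{M}\sum_{i\in I_\sigma}\xi(X_i)-\int_{Q_*}u_\sigma\xi\Big| .
\]
Call $\sigma$ \emph{good} if $|I_\sigma|\le4\E|I_\sigma|$ and
$\Delta_\sigma\le4\E\Delta_\sigma$. By Markov's inequality, each $\sigma$ is good
with probability at least $1/2$. We fix a sample for which at least half of all
$\sigma$ are good.

By \eqref{eq:u}, $\E|I_\sigma|\le C\eta M$. As $\log(M+1)\le C\ell$, the number of
different summaries of good $\sigma$ is at most
\[
(M+1)^{C\eta M}\le\exp(Cc_2h^{-d})\le\exp(c_1h^{-d}/2),
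\]
where the last inequality fixes $c_2$. By Cauchy--Schwarz, a proportion of at
least $\frac14\exp(-c_1h^{-d}/2)$ of all pairs consists of good $\sigma,\sigma'$
with $I_\sigma=I_{\sigma'}$. This exceeds $C\exp(-c_1h^{-d})$, so one of these
pairs is separated. For this pair the sums over the sample cancel, and
\eqref{eq:key} gives
\begin{equation}\label{eq:collision}
\tfrac12c_1H\le\Delta_\sigma+\Delta_{\sigma'}\le8\max_\sigma\E\Delta_\sigma .
\end{equation}

We finally estimate $\E\Delta_\sigma$. For $\xi\in\mathcal D_z$, the expression
inside the modulus is the centered average of $M$ independent copies of
$4\vol(Q_*)\mathbf 1_{\{U_1<u_\sigma(X_1)\}}\xi(X_1)$. By \eqref{eq:P2}, this
variable is bounded by $Ck\ell/h$, and its second moment is at most
$C(k\ell/h)^2v_z$, where
\[
v_z:=\int_{Q_*}u_\sigma(s,t)\Big(1+\frac{|s-\pi_tz|}{h}\Big)^{-2}ds\,dt .
\]
Summing first over the points $z$ of a given slope and using \eqref{eq:u}, we
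find $\sum_zv_z\le C\eta h^{1-d}$. The maximal form of Bernstein's inequality
(see, e.g., \cite[Chapter 2]{blm}), Cauchy--Schwarz and $|Z|/M\le C\eta\ell$ give
\[
\E\Delta_\sigma\le\frac{Ck\ell}{h}\sum_{z\in Z}
\bigg(\sqrt{\frac{\Lambda v_z}{M}}+\frac{\Lambda}{M}\bigg)
\le CH\,\eta k\ell\Big(\sqrt{\Lambda\ell}+\Lambda\ell\,h^{(d-1)/2}\Big).
\]
For $\Lambda=1$, inequality \eqref{eq:collision} now yields
$k\ge c\,\eta^{-1}\ell^{-3/2}$. For $\Lambda=Ck\ell$, note that
$kh^{(d-1)/2}\le k^{1/2}$, because $k\le1/h$ and $d\ge2$. So \eqref{eq:collision}
yields $1\le C\eta k^{3/2}\ell^3$, that is, $k\ge c\,\eta^{-2/3}\ell^{-2}$. In view
of \eqref{eq:k}, these are the lower bounds for $\mfix$ in (c) and for $m$ in
(b). \qed

\appendix

\section{Polynomials and ridge functions}

\begin{lemma}\label{lem:ridge}
Let $F$ be a polynomial of degree at most $n$ with $|\nabla F|\le1$ on $\B_1$.
Then $F(x)=\sum_{j=1}^Jp_j(\omega_j\cdot x)$ with $J\le Cn^{d-1}$, unit vectors
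$\omega_j$, and polynomials $p_j$ of degree at most $n$ such that
$\sum_j\int_{-1/2}^{1/2}|p_j''|\le Cn^{(d+1)/2}$.
\end{lemma}

\begin{proof}
Write $F=\sum_{i=0}^nF_i$, where $F_i$ has degree at most $i$ and is orthogonal
in $L^2(\B_1)$ to all polynomials of degree less than $i$. Let $G_i$ be the
orthonormal Gegenbauer polynomials for the weight $(1-s^2)^{(d-1)/2}$ on
$[-1,1]$. Petrushev \cite[Section 3]{petrushev} shows that
\[
F_i(x)=\nu_i\int_{S^{d-1}}A_i(\omega)G_i(\omega\cdot x)\,d\omega,\qquad
A_i(\omega):=\int_{\B_1}F(x)G_i(\omega\cdot x)\,dx,
\]
where $\nu_i=(i+1)\cdots(i+d-1)/(2(2\pi)^{d-1})$. Integrating against $F$ gives
$\|F_i\|_{L^2(\B_1)}^2=\nu_i\int A_i^2$.

The polynomials of degree at most $2n$ on $S^{d-1}$ form a space of dimension at
most $Cn^{d-1}$. By Carath\'eodory's theorem, they are integrated exactly by a
quadrature rule with $J\le Cn^{d-1}$ nodes $\omega_j$ and weights $\lambda_j>0$.
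Since $A_i$ has degree at most $i$, the decomposition holds with
$p_j:=\lambda_j\sum_i\nu_iA_i(\omega_j)G_i$.

The derivatives $G_i''$ are orthogonal for the weight $(1-s^2)^{(d+3)/2}$, with
squared norms $i(i-1)(i+d)(i+d+1)$. By Cauchy--Schwarz and the exactness of the
quadrature,
\[
\sum_j\int_{-1/2}^{1/2}|p_j''|
\le C\sum_j\lambda_j\Big(\sum_{i=2}^ni^4\nu_i^2A_i(\omega_j)^2\Big)^{1/2}
\le C\Big(\sum_{i=2}^ni^{d+3}\|F_i\|_{L^2(\B_1)}^2\Big)^{1/2}.
\]
Jackson's theorem for the Lipschitz function $F$ on $\B_1$ gives
$\sum_{i>q}\|F_i\|_{L^2(\B_1)}^2\le Cq^{-2}$ for $q\ge1$. Summation over dyadic
ranges of $i$ bounds the last sum by $Cn^{d+1}$.
\end{proof}

\section{Oscillating targets and test functions}

We keep the notation of Subsection \ref{sec:second}.

\begin{lemma}\label{lem:bumps}
There is $c_1>0$ such that, for all small $h$, there are a finite set $G$ and
$1$-Lipschitz functions $F_\sigma$, $\sigma\in\{-1,1\}^G$, with $|F_\sigma|\le h$,
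for which \eqref{eq:sep} fails for a proportion of at most $C\exp(-c_1h^{-d})$ of
all pairs.
\end{lemma}

\begin{proof}
We have $\partial_s^2\phi(0,0)=-\int\gamma(r,0)|r|^{d+1}dr<0$. So there is
$\rho\in(0,1)$ with $\partial_s^2\phi\le-c$ on $\{|s|,|t|\le\rho\}$. Let
$c_0\in(0,1)$ be small. Let $G$ be a maximal subset of
$[-1,1]\times\{|t|\le\frac12\}$ whose points have mutual $\|\cdot\|$-distances at
least $2c_0h$, and set
\[
\chi_p(x):=(c_0h-\|x-p\|)_+,\qquad F_\sigma:=\sum_{p\in G}\sigma_p\chi_p .
\]
The balls $B(p,c_0h)$ are disjoint and lie in $Q$. Hence $F_\sigma$ is
$1$-Lipschitz and bounded by $h$.

Fix $z\in Z$. By maximality, the balls $B(p,2c_0h)$ cover the disc
$\{s=\pi_tz,\ |t|\le\rho/2\}$, so at least $ch^{1-d}$ of them meet it. If $c_0$ is
small enough, then for these $p$ we have $\partial_s^2\phi_z\le-ch^{-2}$ on the
support of $\chi_p$, and thus $|T_z\chi_p|\ge ch^{d-1}$. Let $S(\sigma,\sigma')$
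be the sum in \eqref{eq:sep}. For independent uniform signs, Khintchine's
inequality gives
\[
\E S\ge c\sum_{z\in Z}\Big(\sum_{p\in G}|T_z\chi_p|^2\Big)^{1/2}
\ge ch^{-d}h^{(d-1)/2}=cH .
\]
As a function on $\R^G\times\R^G$, the sum $S$ is convex. By \eqref{eq:bessel} and
$\|F_\sigma\|_{L^2}\le Ch^{1+d/2}|\sigma|$, its Euclidean Lipschitz constant is at
most $Ch^{-1/2}$. Talagrand's inequality for convex Lipschitz functions of
independent signs \cite{talagrand} therefore gives
$\mathbb P(|S-\E S|\ge u)\le C\exp(-cu^2h)$. Take $u=\frac12\E S$ and use
$H^2h=h^{-d}$.
\end{proof}

\begin{lemma}\label{lem:test}
For $z\in Z$ and $P\subset\R^d$ with $1\le|P|\le k\le1/h$, there are real
functions $\psi_{z,P}$ of the form \eqref{eq:inversion} that vanish for
$|t-t_*|>1$ and satisfy \eqref{eq:P1}--\eqref{eq:P3}.
\end{lemma}

\begin{proof}
It suffices to carry out the construction for $z=0$ and to set
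$\psi_{z,P}(s,t):=\psi_{0,P-z}(s-\pi_tz,t)$. We will multiply $\Phi_0$ by a
function that is close to $1$ on $P$ and contains only high frequencies, in
directions close to $\pm(1,t_*)$.

\emph{Construction and proof of \eqref{eq:P1}.}
Fix an even $\theta\in C_c^\infty(-2,2)$ with $\theta=1$ on $[-1,1]$, and let
$S_\lambda$ be the Fourier multiplier $\theta(r/\lambda)$ on the line. It
satisfies $\|S_\lambda v\|_\infty\le C\lambda\|v\|_{L^1}$ and
$\|(S_\lambda v)'\|_\infty\le C\lambda\|v\|_\infty$, and for Lipschitz $v$ also
$\|S_\lambda v-v\|_\infty\le C\lambda^{-1}\|v'\|_\infty$. Put
\[
C_*:=4|t_*|+4,\qquad\Omega:=2C_*/h,\qquad R:=C_3k\Omega ,
\]
and for $|\tau-t_*|\le\frac12$ let $e_\tau(s):=(1-R\dist(s,\pi_\tau P))_+$. Then
$\|e_\tau\|_{L^1}\le k/R$. For $C_3$ large, the map
$v\mapsto1+S_\Omega(e_\tau v)$ is thus a contraction with constant $\frac12$ on the
bounded continuous functions. Its fixed point $v_\tau$ depends continuously on
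$\tau$ and satisfies $|v_\tau|\le2$ and $|v_\tau'|\le C\Omega$. The compactly
supported function $\alpha_\tau:=e_\tau v_\tau$ satisfies
\[
|\alpha_\tau|\le2,\qquad|\alpha_\tau'|\le CR,\qquad
\alpha_\tau-S_\Omega\alpha_\tau=1-(1-e_\tau)v_\tau .
\]
Choose $\Omega'\in[h^{-A},2h^{-A})$ such that $\Omega'/\Omega$ is a power of two,
and let $\beta_\tau:=(S_{\Omega'}-S_\Omega)\alpha_\tau$. Then $|\beta_\tau|\le C$
and
\begin{equation}\label{eq:beta}
|\beta_\tau(s)-1|\le CR\big(h^A+\dist(s,\pi_\tau P)\big).
\end{equation}
Let $\Psi(y)$ be the average of $\Phi_0(y)\beta_\tau(\pi_\tau y)$ over the ball
$|\tau-t_*|\le\frac12$. This function is real. Its Fourier transform is smooth,
compactly supported, and vanishes unless $\Omega/2\le|\zeta_1|\le3\Omega'$. So
\eqref{eq:inversion} defines a real $\psi$ with $\Rad\psi=\Psi$. Since
$R\le Ch^{-2}$, property \eqref{eq:P1} follows from $|\beta_\tau|\le C$ and
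\eqref{eq:beta}.

\emph{Support and proof of \eqref{eq:P2}.}
Split $\beta_\tau$ into the $O(\ell)$ pieces $(S_{2\lambda}-S_\lambda)\alpha_\tau$,
where $\lambda=\Omega,2\Omega,\dots,\Omega'/2$. Their multipliers are
$\theta_1(r/\lambda)$, where $\theta_1(\rho):=\theta(\rho/2)-\theta(\rho)$ is
supported in $1\le|\rho|\le4$. Write
$\hat v(r):=(2\pi)^{-1}\int v(s)e^{-\ii rs}ds$. In \eqref{eq:inversion}, the
contribution of one pair $(\tau,\lambda)$ to $\Psi$ corresponds to
\[
\Gamma(\zeta)=h^d\int\theta_1(r/\lambda)\,\hat\alpha_\tau(r)\,
\gamma\big(h\zeta-hr(1,\tau)\big)\,dr .
\]
Let $\psi_{\tau,\lambda}$ be the associated function. Substituting
$\zeta=(r+q/h)(1,t)$ and noting that $r+q/h$ has the sign of $r$, we obtain
\begin{equation}\label{eq:piece}
\partial_s\psi_{\tau,\lambda}(s,t)=(h\lambda)^{d-1}\iint
W(q,r/\lambda)\,\widehat{\alpha_\tau'}(r)\,e^{\ii rs+\ii qs/h}\,dq\,dr,
\end{equation}
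where
\[
W(q,\rho):=\frac{\theta_1(\rho)}{|\rho|}\,\Big|\rho+\frac{q}{h\lambda}\Big|^d\,
\gamma\big(q,\;q\tau+(q+h\lambda\rho)(t-\tau)\big).
\]
On the support of $W$ we have $|q|\le2$ and $|q+h\lambda\rho|\ge h\lambda/2$.
Hence $W$ vanishes identically unless
\begin{equation}\label{eq:near}
h\lambda|t-\tau|\le2(1+2|\tau|)\le C_* .
\end{equation}
This forces $|t-\tau|\le\frac12$, which proves the claim about the support of
$\psi$.

Under \eqref{eq:near}, the function $W$ is supported in $[-2,2]\times[-4,4]$, and
each of its derivatives is bounded uniformly in $h,\lambda,t,\tau$. Therefore
$\check W(u_1,u_2):=\iint W(q,\rho)e^{\ii(qu_1+\rho u_2)}dq\,d\rho$ is bounded by
$C_\nu(1+|u_1|)^{-\nu}(1+|u_2|)^{-2}$. The double integral in \eqref{eq:piece}
equals
\[
\frac{\lambda}{2\pi}\int\alpha_\tau'(s')\,
\check W\big(s/h,\lambda(s-s')\big)\,ds',
\]
so its modulus is at most $C_\nu R(1+|s|/h)^{-\nu}$. For fixed $t$, the set of
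$\tau$ satisfying \eqref{eq:near} has measure at most $C(h\lambda)^{1-d}$.
Averaging over $\tau$ thus cancels the factor $(h\lambda)^{d-1}$ in
\eqref{eq:piece}. Summing over $\lambda$ and using $R\le Ck/h$ gives
\eqref{eq:P2}.

\emph{Proof of \eqref{eq:P3}.}
Let $\Psi=\Rad\psi_{z,P}$ and $\Psi'=\Rad\psi_{z',P'}$, and let $\omega_z$ and
$\omega_{z'}$ be the slopes of $z$ and $z'$. We apply \eqref{eq:parseval} with
$j=1$, then Plancherel's theorem, and use $|\zeta_1|\le6h^{-A}$ on the Fourier
supports. This bounds the modulus of the integral in \eqref{eq:P3} by
\[
Ch^{-A(d+1)}\int\|\Psi(\cdot,\omega)\|_{L^2(\R)}\,
\|\Psi'(\cdot,\omega)\|_{L^2(\R)}\,d\omega .
\]
By \eqref{eq:P1} and \eqref{eq:decay}, the first norm is at most
$C\exp(-c(|\omega-\omega_z|/h)^{1/2})$, and likewise for the second. If
$|\omega_z-\omega_{z'}|\ge\ell^3h$, the whole expression is at most
$Ch^{-A(d+1)}\exp(-c\ell^{3/2})=O(h^\infty)$.
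\end{proof}

\begin{thebibliography}{99}\small

\bibitem{anil} C.~Anil, J.~Lucas, and R.~Grosse.
Sorting out Lipschitz function approximation.
In \emph{International Conference on Machine Learning}, 2019.

\bibitem{bach} F.~Bach.
Breaking the curse of dimensionality with convex neural networks.
\emph{J. Mach. Learn. Res.}, 18(19):1--53, 2017.

\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{donoho} D.~L. Donoho and P.~B. Stark.
Uncertainty principles and signal recovery.
\emph{SIAM J. Appl. Math.}, 49(3):906--931, 1989.

\bibitem{eckstein} S.~Eckstein.
Lipschitz neural networks are dense in the set of all Lipschitz functions.
arXiv:2009.13881, 2020.

\bibitem{goujon} A.~Goujon.
Universality of certifiably 1-Lipschitz ReLU networks.
arXiv:2611.37762, 2026.

\bibitem{gray} R.~M. Gray and T.~G. Stockham.
Dithered quantizers.
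\emph{IEEE Trans. Inform. Theory}, 39(3):805--812, 1993.

\bibitem{hong} R.~Hong and A.~Kratsios.
Bridging the gap between approximation and learning via optimal approximation by
ReLU MLPs of maximal regularity. arXiv:2409.12335, 2024.

\bibitem{msx} T.~Mao, J.~W. Siegel, and J.~Xu.
Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via
the Radon transform. arXiv:2408.10996, 2024.

\bibitem{mhaskar} H.~N. Mhaskar.
Neural networks for optimal approximation of smooth and analytic functions.
\emph{Neural Comput.}, 8(1):164--177, 1996.

\bibitem{murari} D.~Murari, T.~Furuya, and C.-B. Sch\"onlieb.
Universal approximation by 1-Lipschitz networks: the vector-valued case.
arXiv:2612.03560, 2026.

\bibitem{ongie} G.~Ongie, R.~Willett, D.~Soudry, and N.~Srebro.
A function space view of bounded norm infinite width ReLU nets: the multivariate
case. In \emph{International Conference on Learning Representations}, 2020.

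\bibitem{petrushev} P.~P. Petrushev.
Approximation by ridge functions and neural networks.
\emph{SIAM J. Math. Anal.}, 30(1):155--189, 1998.

\bibitem{pisier} G.~Pisier.
Remarques sur un r\'esultat non publi\'e de B.~Maurey.
In \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, expos\'e 5.
\'Ecole Polytechnique, 1981.

\bibitem{siegel} J.~W. Siegel.
Optimal approximation of zonoids and uniform approximation by shallow neural
networks. arXiv:2307.15285, 2023.

\bibitem{talagrand} M.~Talagrand.
An isoperimetric theorem on the cube and the Kintchine--Kahane inequalities.
\emph{Proc. Amer. Math. Soc.}, 104(3):905--909, 1988.

\bibitem{yangzhou} Y.~Yang and D.-X. Zhou.
Optimal rates of approximation by shallow ReLU$^k$ neural networks and
applications to nonparametric regression. arXiv:2304.01561, 2023.

\end{thebibliography}

\end{document}
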